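# Type Networks and the Complexity of Approximate Equilibria in Bayesian Action-Graph Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian action-graph game (BAGG) is described by two graphs: an action graph for the utilities and a Bayesian network for the types. We ask which type networks allow equilibria to be approximated when the action graph is simple. Consider contribution-independent BAGGs whose utilities lie in $[0,1]$ and depend on at most $k$ nodes, each with polynomially many values, and whose network variables take at most $d$ values, for fixed $k,d\ge4$. We prove a dichotomy for minor-closed classes of moral graphs. If the class has bounded treewidth, a deterministic quasi-polynomial time algorithm finds a profile in which every type, however rare, plays only $\varepsilon$-best responses. Otherwise the problem is PPAD-hard for a constant $\varepsilon$. The algorithm allows any number of nodes, provided that a graph combining types and nodes has bounded treewidth. Under the Exponential Time Hypothesis for PPAD, quasi-polynomial time is necessary for this equilibrium notion even with counting nodes and hidden Markov types. Our algorithm is a dynamic program whose rounding errors appear to add up over all players. We analyze it with a discrete fixed point theorem whose error depends only on the depth of the decomposition.

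## 1 Introduction

Jiang and Leyton-Brown [12] introduced Bayesian action-graph games as a compact representation of games of incomplete information. Utilities are described by an action graph, and the type distribution by a Bayesian network. They showed that expected utility can be computed efficiently when a network derived from both has bounded treewidth. They used this to accelerate equilibrium algorithms whose worst-case running time remains exponential.

We are interested in how the *type network* affects the difficulty of finding an equilibrium. Suppose that all utilities depend on a few shared counts. With complete information this is an anonymous game, which has a polynomial-time approximation scheme (PTAS) [7]. With correlated types, however, a player's type may tell her whose actions the counts reflect. Which patterns of correlation can undo the benefit of anonymity?

There are two obstacles to an algorithm. First, every type must be nearly best responding, including types too rare to be seen by sampling. Second, the usual dynamic program over a tree decomposition breaks down. Each part of the game influences the rest through the distribution of its contribution to the counts, and these distributions must be rounded. Rounding errors add when two parts are combined. Following an exact equilibrium through the computation therefore calls for inverse-polynomial precision, and hence for tables of exponential size.

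We show that inverse-polylogarithmic precision is enough. The tables may lose track of every exact equilibrium, but a topological argument shows that they retain an approximate one. This gives a quasi-polynomial time approximation scheme for contribution-independent BAGGs with tabulated operators, bounded variable domains, and an *interaction graph* of bounded treewidth (Theorem 10). When utilities depend on a bounded number of nodes, the last condition concerns only the type network. Among minor-closed classes of networks it is also necessary, unless PPAD can be solved in quasi-polynomial time (Theorem 11). Finally, with counting nodes and hidden Markov types, approximating well-supported equilibria is already as hard as approximating equilibria of bimatrix games (Theorem 12).

Several lines of work are related. Adapting the PTAS for anonymous games to subclasses of Bayesian games was suggested in [12]. Recent lower bounds for anonymous games [6, 17] concern complete information and vanishing $\varepsilon$. Dynamic programming has been applied to graphical games [13] and their Bayesian versions [22], to polymatrix games of bounded treewidth [10], and to action-graph games with bounded degree, treewidth and number of distinct action sets [8]. Kearns and Mansour [14] handle a global aggregate, assuming smooth utilities and small individual influence, neither of which we need. We know of no earlier approximation scheme for per-type equilibria with general utilities of the counts, even when types form a Markov chain. On the negative side, Rubinstein [21] proved hardness for two players with many correlated types. Priors that select a few active players, which we also use, appear in hardness proofs for auctions (see [5]).

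Our proofs borrow the sampling argument of [1, 16], random shifts in the spirit of [18], and the classical cup product proof of cubical Sperner lemmas (see [11, 15]). Lemma 9 plays a role similar to purification in Lipschitz games [2, 7]. The new ingredients are its bound in terms of depth and its application to the choices made by a dynamic program.

## 2 Preliminaries

### 2.1 Bayesian action-graph games

There are $n$ players. Their types $\theta_1,\dots,\theta_n$ are among the variables of a Bayesian network, each variable of which has at most $d\ge2$ values. The network's *moral graph* joins any two variables that occur in a common conditional probability distribution (CPD). Given her type, player $i$ chooses an action node $a_i$ from a set that may depend on that type. The utility of action $a$ depends on the values of the nodes in its neighborhood $\nu(a)$. We call a node an *aggregate* if it belongs to $\nu(a)$ for some available action $a$.

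Throughout, BAGGs are contribution-independent [12] and are given in the following *tabulated* form.

- Each aggregate $p$ has a finite commutative monoid $(M_p,*)$, given by its table.
- Each action $a$ has a weight $\omega_a(p)\in M_p$, and the value of $p$ is $\omega_{a_1}(p)*\cdots*\omega_{a_n}(p)$.
- Each utility function $u^a:\prod_{p\in\nu(a)}M_p\to[0,1]$ is given by a full table of rationals.

We write $N$ for the size of the input. For action nodes and counting function nodes, $M_p=\{0,\dots,n\}$ with addition capped at $n$. Maxima, parities and sums with polynomially bounded nonnegative integer weights also have tables of polynomial size. We apply $*$ to vectors coordinatewise, treat missing coordinates as identities, and let $u^a$ ignore coordinates outside $\nu(a)$.

### 2.2 Approximate equilibria

Under a mixed strategy profile $\sigma$, the *payoff* $U_i(a\mid\theta_i)$ is the expected utility of $i$ for playing $a$, conditional on her type. Types of probability zero are ignored.

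**Definition 1.** *The* regret *of player $i$ is the maximum of $U_i(a'\mid\theta_i)-U_i(a\mid\theta_i)$ over her types $\theta_i$, the actions $a'$ available to $\theta_i$, and the actions $a$ in the support of $\sigma_i(\cdot\mid\theta_i)$. An* $\varepsilon$-equilibrium *is a profile in which every regret is at most $\varepsilon$. In a* weak $\varepsilon$-equilibrium, *the same bound is required only on average over $a\sim\sigma_i(\cdot\mid\theta_i)$, for each $i$, $\theta_i$ and $a'$.*

Thus our $\varepsilon$-equilibria are interim and well-supported. If the other players' strategies change so that each payoff of $i$ moves by at most $r$, her regret moves by at most $2r$.

## 3 Interaction Graphs

We first combine the two graphs of a BAGG into one.

**Definition 2.** *The* items *of a BAGG are its CPDs and its players. The* scope *of a CPD is the set of its variables. The scope of player $i$ consists of $\theta_i$ and every aggregate $p$ such that some action $a$ of $i$ has $p\in\nu(a)$ or has a non-identity weight $\omega_a(p)$. The* interaction graph *has the network variables and the aggregates as vertices, and joins two vertices if they share a scope.*

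Let $w\ge1$ bound the treewidth of the interaction graph. If there are $k$ aggregates, this treewidth exceeds that of the moral graph by at most $k$.

**Example 3.** *Take the Coffee Shop game of [12] on a fixed grid. Give each player her own utility function, and let costs be correlated through a tree-shaped network of suppliers. The number of aggregates is constant and the moral graph is a tree, so $w$ is constant.*

For a set $C$ of items, the *boundary* $\partial C$ consists of the vertices that occur both in a scope from $C$ and in a scope from its complement $\bar C$. Vertices that occur only in scopes from $C$ are *internal* to $C$.

**Lemma 4.** *In time $2^{O(w)}N^{O(1)}$ one can build a rooted binary tree of depth $H=O(\log N)$ whose leaves are the items, such that the set of items below any node has a boundary of size at most $\kappa=O(w)$.*

*Proof.* A tree decomposition of width $O(w)$ can be found within this time [3]. It can be converted in polynomial time into a binary one of width $O(w)$ and depth $O(\log N)$ [4]. Each scope is a clique, so each item can be assigned to a bag containing its scope. Attach the items of each bag as the leaves of a balanced binary tree of copies of that bag, using one more copy to keep the whole tree binary. Delete subtrees without items and contract nodes with one child. A vertex that occurs both below a node and elsewhere belongs to that node's bag. ∎

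We fix this tree and identify each node with its set of items, which we call a *cluster*.

### 3.1 Signatures

We now describe what the rest of the game can see of a set $C$ of items. Let $\sigma_C$ be a profile for the players in $C$. Let $S_C$ be the $*$-product of the weight vectors of their realized actions.

A *test* of $C$ is a triple $(b,a,h)$. Here $b$ is a positive-probability assignment to the network variables in $\partial C$, $a$ is an action of a player outside $C$, and $h\in\prod_{p\in\nu(a)}M_p$. The *signature* of $\sigma_C$ is the vector, indexed by tests, with entries

$$\mu_C(\sigma_C)[b,a,h]=E\big[u^a(h*S_C)\mid b\big].$$

The *distance* between two profiles for $C$ is the $\ell_\infty$ distance between their signatures. It is zero if there are no tests.

**Lemma 5.** *Fix the strategies outside $C$. Each of the following is a convex combination of entries of $\mu_C(\sigma_C)$, with coefficients independent of $\sigma_C$:*

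*(a) any payoff of a player outside $C$;*

*(b) any entry of the signature of a set $C'\supseteq C$.*

*In particular, these quantities are 1-Lipschitz in $\sigma_C$.*

*Proof.* Each CPD is in $C$ or in $\bar C$. Hence the variables internal to $C$ are independent of those internal to $\bar C$, given the boundary assignment $b$. Condition on all variables not internal to $C$, and on the actions of the players outside $C$. The joint law of these does not depend on $\sigma_C$. The variables on which (a) and (b) condition are among them. The remaining expectation is $\mu_C(\sigma_C)[b,a,h]$, where $h$ collects all contributions other than $S_C$. ∎

Signatures are long, but they have short approximate descriptions. Let $C$ be a cluster or the complement of one, and let $r\in(0,1]$. An *$r$-sample* for $C$ assigns to each $b$ a list of $\lceil 2r^{-2}\ln(4N)\rceil$ vectors of values for the aggregates in $\partial C$. Its signature at $(b,a,h)$ is the average of $u^a(h*s)$ over the vectors $s$ in the list for $b$.

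**Lemma 6.** *There are at most $Q(r)=\exp(\Lambda/r^2)$ $r$-samples for $C$, where $\Lambda=O(\kappa d^\kappa\log^2N)$. The signature of every profile for $C$ is within $r/2$ of the signature of some $r$-sample.*

*Proof.* There are at most $d^\kappa$ lists, and at most $N^\kappa$ choices for each vector, which gives the count. If $a$ belongs to a player outside $C$, then $S_C$ is the identity on $\nu(a)\setminus\partial C$. So tests depend only on the boundary coordinates of $S_C$. For each $b$, draw the list independently from the law of these coordinates given $b$. By Hoeffding's inequality, a given pair $(a,h)$ has error above $r/2$ with probability at most $1/(2N)$. There are at most $N$ such pairs, so some list works for all of them. ∎

Consequently the set of signatures of profiles for $C$ contains an $r$-net of size at most $Q(r)$.

## 4 Computing an Approximate Equilibrium

### 4.1 The algorithm

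For a cluster $C$ and a profile $\tau$ for $\bar C$, let $\mathrm{reg}_C(\sigma_C,\tau)$ be the largest regret of a player in $C$, or zero if $C$ has no players. For a sample $z$ for $\bar C$, define $\mathrm{reg}_C(\sigma_C,z)$ by substituting the signature of $z$ for $\mu_{\bar C}(\tau)$ in Lemma 5(a). Equivalently, the outside contribution is drawn uniformly from the list for the realized $b$.

The algorithm has one parameter $\delta=1/K$, where $K$ is a positive integer. Working upward from the leaves, it builds a table $\mathcal R_C$ of profiles for each cluster.

1. If $C$ is a CPD, $\mathcal R_C$ contains the empty profile. If $C$ is a player, $\mathcal R_C$ contains all her strategies whose probabilities are multiples of $\delta$.
2. If $C$ has children $C_1$ and $C_2$, the *candidates* are the profiles in $\mathcal R_{C_1}\times\mathcal R_{C_2}$. Assign each candidate to the first $\delta$-sample for $C$ whose signature is within $\delta/2$ of its own. Candidates assigned to the same sample form a *cell*.
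3. For each cell and each $\delta$-sample $z$ for $\bar C$, put into $\mathcal R_C$ one member of the cell that minimizes $\mathrm{reg}_C(\cdot,z)$.

The output is a profile of least regret in the table at the root.

Each table has at most $\max\{N^{dK},Q(\delta)^2\}$ members. To compute a signature entry or a payoff, we need the joint law of at most $\kappa+1$ network variables and of the contribution of a set of players to $\nu(a)$. We have $|\nu(a)|\le w$, because $\nu(a)$ and a type variable together form a clique. Variable elimination on the moral graph, carrying partial contributions along, finds this law exactly in time $N^{O(w)}$. The total running time is therefore

$$\big(N^{w+dK}\,Q(\delta)\big)^{O(1)}.\tag{1}$$

The analysis uses only the following property of steps 2 and 3.

**Lemma 7.** *For every candidate $\sigma$ at $C$ and every profile $\tau$ for $\bar C$, there is a profile $\mathrm{rep}_C(\sigma,\tau)\in\mathcal R_C$ within distance $\delta$ of $\sigma$ such that*

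$$\mathrm{reg}_C(\mathrm{rep}_C(\sigma,\tau),\tau)\le\mathrm{reg}_C(\sigma,\tau)+2\delta .$$

*Proof.* By Lemma 6, choose a $\delta$-sample $z$ whose signature is within $\delta/2$ of $\mu_{\bar C}(\tau)$. Take the profile kept for $z$ from the cell of $\sigma$. Regrets against $z$ and against $\tau$ differ by at most $\delta$. ∎

### 4.2 Two geometric lemmas

The first lemma lets us locate a signature approximately using few real coordinates.

**Lemma 8.** *Let $X$ be a subset of a normed space that contains an $r$-net of size at most $Q(r)$ for every $r\in(0,1]$. For $\eta\in(0,1]$, put*

$$\beta=\ln(8Q(\eta))/\eta,\qquad D=\big\lceil2\log_2Q(1/(12\beta))\big\rceil .$$

*There is a $\beta$-Lipschitz map $\Phi:X\to(\mathbb R^D,\ell_\infty)$ such that $\|x-x'\|>5\eta$ implies $\|\Phi(x)-\Phi(x')\|_\infty>1/6$.*

*Proof.* Give each point $c$ of an $\eta$-net an independent standard Gumbel variable $Z_c$. The function

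$$\phi(x)=\max_c\,(Z_c-\beta\|x-c\|)$$

is $\beta$-Lipschitz. We use two standard facts. A maximum of independent shifted standard Gumbel variables is again a shifted standard Gumbel variable, so its density is at most $1/e$. Also, $c$ attains the maximum with probability proportional to $e^{-\beta\|x-c\|}$.

Let $\phi'(x)$ be the same maximum restricted to $\|x-c\|\le2\eta$. Some $c$ is within $\eta$ of $x$, so

$$\Pr[\phi(x)\ne\phi'(x)]\le Q(\eta)e^{-\beta\eta}=1/8.$$

If $\|x-x'\|>4\eta$, then $\phi'(x)$ and $\phi'(x')$ are independent. In that case

$$\Pr\big[|\phi(x)-\phi(x')|\le1/3\big]\le\tfrac{2}{3e}+\tfrac14<\tfrac12 .$$

Let $\Phi$ consist of $D$ independent copies of $\phi$. By a union bound, some outcome separates by more than $1/3$ every pair at distance above $4\eta$ in a $1/(12\beta)$-net. Fix this outcome. Since $1/(12\beta)\le\eta/2$, points at distance above $5\eta$ have net neighbors at distance above $4\eta$. Their images are thus separated by more than $1/3-2/12=1/6$. ∎

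The second lemma is a discrete Poincaré–Miranda theorem. Its error does not depend on the total number of coordinates. Two grid points are *adjacent* if they differ by one in a single coordinate.

**Lemma 9.** *Attach coordinates $1,\dots,m$ to the nodes of a rooted tree so that each root-to-leaf path carries at most $t$ of them. Let $F:\prod_p\{0,\dots,L_p\}\to\mathbb R^m$ satisfy:*

*(i) $F_p(y)<0$ when $y_p=0$, and $F_p(y)>0$ when $y_p=L_p$;*

*(ii) between any two adjacent points, the components of $F$ that change lie on one root-to-leaf path, and each changes by at most 1.*

*Then $\|F(y)\|_\infty\le t$ for some $y$.*

*Proof.* Number the coordinates in order of nondecreasing depth. Let $s_p(y)=1$ if $F_p(y)>0$, and $s_p(y)=0$ otherwise. We claim that there is a walk $y^0,\dots,y^m$ along adjacent points such that

$$s_p(y^{p-1})\ne s_p(y^p)\quad\text{for every }p.\tag{2}$$

Give the box its Freudenthal triangulation. Its $m$-simplices are the walks that increase every coordinate exactly once, in any order, and we order their vertices along the walk. Work modulo 2, and write $\Delta$ for the coboundary. The parity of the number of these walks satisfying (2) is the sum of the cochain $\Delta s_1\smile\cdots\smile\Delta s_m$ over all $m$-simplices.

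Replace $s_p$ by the indicator of $y_p=L_p$. By (i), this adds to $s_p$ a function $g$ that vanishes on the facets $y_p=0$ and $y_p=L_p$. The cochain changes by the coboundary of

$$\Delta s_1\smile\cdots\smile\Delta s_{p-1}\smile g\smile\Delta s_{p+1}\smile\cdots\smile\Delta s_m .$$

So the parity changes by the sum of this last cochain over the boundary of the box. That sum is zero, because $g$ vanishes on the two facets of coordinate $p$, and $\Delta s_q$ vanishes on the two facets of any other coordinate $q$. After replacing every $s_p$ in turn, exactly one walk satisfies (2). It starts at $(L_1-1,\dots,L_m-1)$ and increases the coordinates in order. The original number of walks is therefore odd, which proves the claim.

Now fix a walk satisfying (2) and a coordinate $p$. Suppose that step $q\le p$ changes $F_p$. By (2) it also changes $F_q$, so by (ii) the coordinates $p$ and $q$ lie on a common root-to-leaf path. Since $q$ is no deeper than $p$, it lies on the path from the root to $p$. Hence at most $t$ of the first $p$ steps change $F_p$, each by at most 1. Zero lies between $F_p(y^{p-1})$ and $F_p(y^p)$. It follows that $|F_p(y^0)|\le t$, and this holds for every $p$. ∎

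### 4.3 Analysis of the algorithm

**Theorem 10.** *Consider a tabulated contribution-independent BAGG of size $N$ with utilities in $[0,1]$. Suppose that its network variables have at most $d$ values and that its interaction graph has treewidth at most $w$. For $\varepsilon\in(0,1)$, an $\varepsilon$-equilibrium can be computed deterministically in time*

$$\exp\big((d^w\varepsilon^{-1}\log N)^{O(1)}\big).$$

*Proof.* Put $\eta=\varepsilon/(32H^2)$, and take $\beta$ and $D$ from Lemma 8. Let $t=2DH$, and run the algorithm with an integer $K\ge48t\beta H$ of that order of magnitude. Then $\delta\le\eta$. Moreover

$$\beta=O(\Lambda/\eta^3),\qquad D=O(\Lambda\beta^2),\qquad K=O(\Lambda\beta^3H^2),$$

so (1) gives the stated time. It remains to show that the table at the root contains an $\varepsilon$-equilibrium. The objects below are used only in this argument and are never computed.

For each non-root cluster $C$, apply Lemma 8 to its set of signatures. Multiply the resulting map by $24t$ and translate it. For a large enough integer $L$, this gives a map $\Psi_C$ from profiles for $C$ into $(0,L)^D$ that is $24t\beta$-Lipschitz and satisfies

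$$\|\Psi_C(\sigma)-\Psi_C(\sigma')\|_\infty\le4t\quad\Longrightarrow\quad\sigma,\sigma'\text{ are within distance }5\eta.\tag{3}$$

We will give each node its own guess about the rest of the game, and arrange for the guesses to change one at a time.

*Step 1: a grid of guesses.* Give each player leaf $K$ *slots*, and every other node one slot. The *side clusters* of a node $x$ are the siblings of $x$ and of its ancestors. There are at most $H$ of them, and they partition the items outside $x$.

For a non-root cluster $C$, the nodes having $C$ as a side cluster are those in the subtree of its sibling. Number the slots of these nodes $0,\dots,n_C-1$. For each $j\le D$, introduce a coordinate

$$y_{C,j}\in\{0,\dots,Ln_C\},$$

attached to the parent of $C$. Each root-to-leaf path carries at most $t$ coordinates.

Slot number $\ell$ *reads* the value $\lfloor(y_{C,j}+\ell)/n_C\rfloor$. Every reading is within 1 of $y_{C,j}/n_C$. A unit change in $y_{C,j}$ changes the reading of exactly one slot.

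Each slot thus reads a vector in $\mathbb Z^D$ for each side cluster $C$ of its node. It decodes this vector as a profile for $C$ whose image under $\Psi_C$ is nearest to it in $\ell_\infty$. Such a profile exists by compactness, and ties are broken in a fixed way. Together the decoded profiles form the slot's *guess* $\hat\tau$, a profile for all players outside its node.

*Step 2: table entries.* For every grid point $y$, define $\rho_C\in\mathcal R_C$ from the leaves upward.

- At a CPD leaf, $\rho_C$ is the empty profile.
- At a player leaf, each of the $K$ slots selects a pure best response to its guess, in a fixed way, and $\rho_C$ is the average of these.
- At a node with children $C_1,C_2$ and guess $\hat\tau$, we set $\rho_C=\mathrm{rep}_C((\rho_{C_1},\rho_{C_2}),\hat\tau)$.

Suppose that the reading of one slot, at node $x$, changes. Only the entries at $x$ and its ancestors can change. The entry $\rho_x$ moves by distance at most $2\delta$. Indeed, at a player leaf one of $K$ equally likely strategies is replaced, and at an inner node both representatives are within $\delta$ of the same candidate.

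At each successive ancestor, only one child's entry has changed. By Lemma 5(b), the candidate moves no farther than that entry did. Taking representatives adds at most $2\delta$. Thus every non-root entry $\rho_C$ moves by at most $2\delta H$, and $\Psi_C(\rho_C)$ moves by at most $48t\beta\delta H\le1$.

*Step 3: consistent guesses.* Define

$$F_{C,j}(y)=y_{C,j}/n_C-\Psi_C(\rho_C)_j .$$

Condition (i) of Lemma 9 holds because $\Psi_C$ takes values in $(0,L)^D$.

For (ii), a unit change in $y_{C,j}$ changes one slot, at a node $x$ in the subtree of the sibling of $C$. This leaves $\rho_C$ unchanged, so $F_{C,j}$ changes by $1/n_C\le1$. Any other component that changes belongs to $x$ or to an ancestor of $x$, and it changes by at most 1 by Step 2. All these components are attached to ancestors of $x$, so (ii) holds.

Fix a point $y$ with $\|F(y)\|_\infty\le t$. Every vector read for $C$ is within $t+1$ of $\Psi_C(\rho_C)$. The image of its decoding is therefore within $2t+2\le4t$ of $\Psi_C(\rho_C)$. By (3), every decoded profile for $C$ is within distance $5\eta$ of $\rho_C$.

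*Step 4: regrets.* For a node $C$, let $\tau_C$ be the profile formed by the entries $\rho_{C'}$ of its side clusters $C'$. Put $r_C=\mathrm{reg}_C(\rho_C,\tau_C)$.

Let $\hat\tau$ be any guess at $C$. Turn $\hat\tau$ into $\tau_C$ one side cluster at a time. By Lemma 5(a), each payoff of a player in $C$ changes by at most $5\eta H$ in total. Each regret therefore changes by at most $10\eta H$.

At a player leaf, every action in the support is a best response to some guess, so $r_C\le10\eta H$. At a CPD leaf, $r_C=0$. At an inner node, Lemma 7 gives

$$\begin{aligned}
r_C&\le\mathrm{reg}_C(\rho_C,\hat\tau)+10\eta H\\
&\le\mathrm{reg}_C((\rho_{C_1},\rho_{C_2}),\hat\tau)+2\delta+10\eta H\\
&\le\mathrm{reg}_C((\rho_{C_1},\rho_{C_2}),\tau_C)+2\delta+20\eta H\\
&=\max\{r_{C_1},r_{C_2}\}+2\delta+20\eta H .
\end{aligned}$$

The last line uses $\tau_{C_1}=(\rho_{C_2},\tau_C)$ and $\tau_{C_2}=(\rho_{C_1},\tau_C)$. The entry at the root is a complete profile, and its regret is at most

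$$10\eta H+H(2\delta+20\eta H)\le32\eta H^2=\varepsilon.\qquad∎$$

We have not optimized the exponent. For fixed $d$, $w$ and $\varepsilon$, the proof gives time $\exp(O(\log^{58}N))$, so its value lies in classifying the problem.

## 5 Hardness

In both of the following reductions, the prior decides which players are *active*. An inactive player has a single action, which has constant utility and is counted by no node.

### 5.1 Networks of unbounded treewidth

**Theorem 11.** *Fix $k,d\ge4$ and a minor-closed class $\mathcal G$ of graphs. Consider tabulated contribution-independent BAGGs with utilities in $[0,1]$, at most $k$ aggregates, at most $d$ values per network variable, and moral graph in $\mathcal G$.*

*(a) If $\mathcal G$ has bounded treewidth, an $\varepsilon$-equilibrium can be computed in time $\exp((\varepsilon^{-1}\log N)^{O(1)})$.*

*(b) Otherwise, computing even a weak $0.001$-equilibrium is PPAD-hard. This holds with an action graph of constant size, counting nodes as the only aggregates, and at most two actions per type.*

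*Proof.* Part (a) follows from Theorem 10. A minor-closed class of unbounded treewidth contains every planar graph [19], so for (b) it suffices to use planar moral graphs.

We reduce from Pure-Circuit. An instance has $m$ nodes, each of which is the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ to the nodes subject to two rules.

- A NOT or NOR gate outputs 1 if all its inputs are 0, and outputs 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$, and both equal the input if the input is in $\{0,1\}$.

This problem is PPAD-complete even when the graph of arcs from inputs to outputs is bipartite and has out-degree at most 2 [9, Corollary 2.3]. Let $s(v)\in\{0,1\}$ be the side of node $v$ in the bipartition.

*The game.* For each node $v$ create a player $v$ and a marker player. *Scenario $v$* consists of these two players and the inputs of the gate that outputs $v$. Scenarios occur independently with probability $q=1/(100m)$. A player is active if a scenario containing her occurs.

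There are four counting nodes, $E_0,E_1,Y_0,Y_1$. The marker of $v$, when active, has one action, counted by $E_{s(v)}$. Player $v$, when active, has actions 0 and 1, and action 1 is counted by $Y_{s(v)}$. Action 0 pays $1/2$, and action 1 pays

$$\tfrac12+\tfrac12\,\mathbf 1[E_{s(v)}\ge1]\,g_v .$$

Here, with $I=\mathbf 1[Y_{1-s(v)}\ge1]$, we set $g_v=\frac12-I$ for the output of a NOT or NOR gate. For the two outputs of a PURIFY gate we set $g_v=I-\frac13$ and $g_v=I-\frac23$. Players with the same side and role share their action nodes, so the action graph has constant size.

*Equilibria.* Player $v$ belongs to at most three scenarios. Given that she is active, scenario $v$ is the only one to occur with probability $\pi\ge0.33$. Under the same condition, two or more scenarios occur with probability at most $mq=0.01$. If the only scenario is a different one, its marker is on the opposite side, and both her actions pay $1/2$.

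Her advantage from action 1 is thus $\frac12(\pi\bar g_v\pm0.01)$, where $\bar g_v$ is the mean of $g_v$ when only scenario $v$ occurs. If $|\bar g_v|\ge1/6$, the advantage has the sign of $\bar g_v$ and magnitude at least $0.02$. In a weak $0.001$-equilibrium she then plays the worse action with probability at most $0.05$.

Assign $v$ the value 0 if she plays 1 with probability at most $0.05$, the value 1 if this probability is at least $0.95$, and $\bot$ otherwise. For a NOT or NOR gate, $\bar g_v\ge0.4$ if all inputs are 0, and $\bar g_v\le-0.45$ if some input is 1. For a PURIFY gate whose input plays 1 with probability $p$, the two means are $p-\frac13$ and $p-\frac23$. At least one has magnitude at least $1/6$. Both do, with the correct sign, if $p\le0.05$ or $p\ge0.95$. So all gates are satisfied.

*The network.* Use a grid with a row for each player and a column for each scenario. The variable $X_{i,c}$ has two bits. The first says whether scenario $c$ occurs. It is drawn in the first row and otherwise copied from $X_{i-1,c}$. The second says whether one of the first $c$ scenarios occurs and contains $i$. It is computed from the first bit and $X_{i,c-1}$. The type $\theta_i$ is a child of $X_{i,m}$ that copies its second bit.

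The moral graph is a grid with one diagonal in each square, together with pendant vertices. It is planar. ∎

The same analysis applies, with $\pi\ge1/3$, if a uniformly random index selects at most one scenario. The index can be a single variable with $m$ values, or $\lceil\log_2m\rceil$ independent bits. So the problem is also PPAD-hard for constant $w$ and large $d$, and for $d=2$ and $w=O(\log N)$. This explains why $d^w$ appears in the exponent in Theorem 10.

### 5.2 Hidden Markov types

With large action sets, a BAGG can encode a bimatrix game directly. We show that two actions per type and a few counts suffice when types are correlated along a chain. The next theorem concerns $\varepsilon$-equilibria; we do not claim it for weak ones.

**Theorem 12.** *Let $\gamma\in(0,1]$. Finding a $\gamma$-Nash equilibrium of an $M\times M$ bimatrix game with payoffs in $[0,1]$ reduces, in time polynomial in its size and $1/\gamma$, to finding a $(\gamma/1800)$-equilibrium of a BAGG. The BAGG has six counting nodes as its aggregates and at most two actions per type. Its types are emitted by a hidden Markov chain with six states and position-dependent transitions.*

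*Proof.* Let $B$ and $B'$ be the payoff matrices, each indexed first by its owner's strategy. Put $\varepsilon=\gamma/1800$, $\zeta=18\varepsilon\le0.01$, $J=\lceil2M/\zeta\rceil$ and $q=1/J$.

*The prior.* For each row $j$, and likewise for each column $j$, create a block

$$v_1\;T_1\;v_2\;T_2\;\cdots\;v_J\;T_J\;v_{J+1}.$$

Each $v_s$ is one player, and each $T_s$ is a *team* of $M+j$ players. We call $v_1$ the block's *leader*. Place all these players in a line, and let $n_0$ be their number.

There are three *modes*, each with a family of disjoint intervals of the line. In mode *play*, the intervals are the individual leaders and the teams. In modes *odd* and *even*, they are the intervals $v_sT_sv_{s+1}$ with $s$ of that parity.

Nature picks a mode and then activates its intervals independently. The activation probability is $q$ in mode play and $1/(100n_0)$ in the other modes. The probability of each mode is inversely proportional to its activation probability. Hence, given that a player is active, each mode that has an interval containing her has probability at least $1/3$.

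The pair (mode, activity) is a Markov chain with six states along the line, and a player's type is her activity. One further player, at the end of the line, has the mode as her type. She has one action per type, and these actions announce the mode through two counting nodes.

*The utilities.* Active players in the blocks have actions 0 and 1. Action 1 of a team member is counted by $Y_{\rm row}$ or $Y_{\rm col}$, according to her block. Action 1 of $v_s$ is counted by $Z_{s\bmod2}$. Action 0 pays $1/2$. Action 1 pays $1/2+g/6$ in one designated mode and $1/2$ in the others, as follows.

| Player | Designated mode | $g$ |
|---|---|---|
| member of $T_s$ | parity of $s$ | $\mathbf 1[Z_{s\bmod2}\ge1]-\frac13$ |
| $v_{s+1}$ | parity of $s$ | $\mathbf 1[Z_{s\bmod2}\ge1]-\frac23$ |
| leader of row $j$ | play | $\sum_\ell B_{j\ell}\,\mathbf 1[Y_{\rm col}=M+\ell]+1-4\cdot\mathbf 1[Y_{\rm row}\ge1]$ |

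Column leaders are treated symmetrically, using $B'$. The construction has polynomial size.

Fix an $\varepsilon$-equilibrium. Let $\bar g$ be the mean of a player's $g$, given her designated mode and that she is active. Her advantage from action 1 is $\bar g$ times a factor of at least $1/18$. So she plays 1 surely if $\bar g>\zeta$, and 0 surely if $\bar g<-\zeta$.

*Almost all teams are unanimous.* Call a team *unanimous* if its members, when active, all play the same pure action, and call it *on* if that action is 1. Let $p_s$ be the probability that $v_s$ plays 1 when active.

In mode odd or even, given that one interval is active, some other interval is active with probability at most $0.01$. So members of $T_s$ have $\bar g=p_s-\frac13\pm0.01$, and $v_{s+1}$ has $\bar g=p_s-\frac23\pm0.01$. If $p_s\in\{0,1\}$, all these players copy $v_s$. If $T_s$ is not unanimous, then $|p_s-\frac13|\le0.02$, which forces $p_{s+1}=0$.

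Each block therefore has at most one team that is not unanimous. If its leader plays a pure action, all its teams copy that action.

*The leaders.* Let $f_j$ be the number of on teams for row $j$. Put $f=\sum_jf_j$ and $\alpha=1-(1-q)^f$. Define $f'_\ell$, $f'$ and $\alpha'$ likewise for columns.

In mode play, some non-unanimous team is active with probability at most $2Mq\le\zeta$. Outside this event, $Y_{\rm col}=M+\ell$ exactly when one on column team is active and it belongs to column $\ell$. This is because any two teams have more than $2M$ members together. Since $g\in[-3,2]$, the mean $\bar g$ of the leader of row $j$ is within $5\zeta$ of

$$G_j=\sum_\ell B_{j\ell}\,f'_\ell\,q(1-q)^{f'-1}+1-4\alpha .$$

The sum over $\ell$ lies in $[0,1]$.

If $G_j>6\zeta$, then all $J$ teams of row $j$ are on. This gives $\alpha\ge1-1/e$ and hence $G_j<0$, a contradiction. So $G_j\le6\zeta$ for every $j$, which implies $\alpha\ge0.2$ and $f>0$.

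If $f_j>0$, the leader of row $j$ does not play 0 surely, so $G_j\ge-6\zeta$. This implies $\alpha\le0.55$. The same bounds hold for $\alpha'$.

Define mixed strategies by $x_j=f_j/f$ and $x'_\ell=f'_\ell/f'$. Then $G_j=\lambda(Bx')_j+1-4\alpha$, where

$$\lambda=f'q(1-q)^{f'-1}\ge\alpha'(1-\alpha')\ge0.16 .$$

Every row in the support of $x$ is therefore within $12\zeta/0.16\le\gamma$ of a best response to $x'$. The same holds for columns, so $(x,x')$ is a $\gamma$-Nash equilibrium. ∎

The Exponential Time Hypothesis for PPAD states that End-of-Line instances of size $s$ require time $2^{\tilde\Omega(s)}$. Rubinstein [20] showed that, under this hypothesis, finding a $\gamma$-Nash equilibrium of an $M\times M$ game requires time $M^{\log^{1-o(1)}M}$ for some constant $\gamma>0$. The BAGGs of Theorem 12 have constant $d$ and $w$. Under the hypothesis, they require time $N^{\log^{1-o(1)}N}$ for a constant $\varepsilon$. Thus Theorem 10 cannot be improved to a PTAS, although a gap remains in the power of $\log N$.
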